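# A Complexity Dichotomy for Optimal Sampling Strategies Without Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a model of Malkomes et al., $n$ identical agents that cannot communicate each make $k$ independent draws from a distribution $\pi$, and the team earns the value of a set function $f$ on the union. We determine when the best $\pi$ can be found efficiently. The answer covers every class of nonnegative, rational-valued rewards with $f(\emptyset)=0$ that is closed under weighted sums of relabeled copies. The dividing line is a semidefiniteness condition on second differences, which we call *negative type* and which was known to make the expected reward concave. If every reward in the class satisfies it, gradient ascent is a fully polynomial approximation scheme. We prove that if even one reward violates it, no such scheme exists unless P = NP. If in addition some reward is not supermodular, the problem is NP-hard to approximate within some constant. We also prove that Gaussian information gain has negative type when each site takes one reading. With two readings per site, weighted sums of information gains are hard to approximate.

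**Keywords:** Cooperative agents, Set function optimization, Complexity dichotomy, Information gain

## 1. INTRODUCTION

Foragers leave a hive with the same inherited behavior and no assigned destinations. They can spread out only by choosing at random, so the colony's intake depends on the probabilities they use. Gradual adaptation can improve those probabilities, but it might stop far from the best ones.

The designer of a fleet of underwater vehicles faces the same problem. The vehicles run one program, cannot exchange messages, and should together learn as much as possible about a lake. The designer wants the best such program.

Malkomes, Lu, Hoffman, Garnett, Moseley and Mann [14] formalized these settings. For monotone submodular rewards, they showed that sampling from a greedy solution earns $(1-1/e)^2$ of the centralized optimum. They then asked how to find the optimal sampling distribution $\pi^*$, and proposed a local search heuristic, ADAPTIVE-SAMPLING. It was the strongest decentralized method in their experiments, but they gave no guarantee that it approaches $\pi^*$.

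**Contributions:** We classify the complexity of finding $\pi^*$. Fix any collection of nonnegative, rational-valued set functions that vanish on the empty set, and consider weighted sums of their copies. We assume neither monotonicity nor submodularity.

- If all the functions have negative type, gradient ascent reaches $1-\varepsilon$ of the optimal expected reward, in time polynomial in the input and $1/\varepsilon$ (Theorem 1). This direction follows from a concavity criterion of [6, 7].
- Otherwise no algorithm does so unless P = NP, even when $k=1$. If some function is not supermodular, the problem is NP-hard for a fixed $\varepsilon>0$ (Theorem 4). This is our main result.

Thus, assuming P ≠ NP, gradient ascent is a fully polynomial approximation scheme on every such class that has one.

The tractable side is also larger than was known. It contains the logarithms of log-concave multi-affine generating polynomials (Theorem 2). In particular, it contains the Gaussian information gain used for lake monitoring in [14], which is NP-hard to maximize centrally [13]. Finally, for monotone submodular rewards, independent draws lose at most a $1/\sqrt{2\pi n}$ fraction against any strategy available to identical agents (Theorem 3).

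## 2. RELATED WORK

The closest work comes from *mechanism design*. Dughmi, Roughgarden and Yan [7] showed that Poisson rounding has a concave objective when all discrete Hessians of $f$ are negative semidefinite. This is the condition we call negative type. They verified it for weighted sums of matroid rank functions, which include coverage, and noted that it fails for a budget-additive function. Dughmi [6] proved concavity for a fixed number of independent draws, which is exactly our objective. Dughmi and Vondrák [8] used nonconcavity to prove value-oracle lower bounds for truthful mechanisms over all monotone submodular functions. These results do not decide whether a particular class with a nonconcave objective could be solved by another method.

In *constraint satisfaction*, Thapper and Živný [18] proved that every finite-valued language is either solved by one linear program or is NP-hard. We borrow from that area the method of optimizing out auxiliary variables to encode maximum cut. Their theorem does not cover continuous variables tied together by a budget.

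In *multi-agent systems*, Collet and Korman [5] study optimal dispersal for additive rewards. Emmons et al. [9] show that locally optimal symmetric strategies are Nash equilibria. Our concern is global optimality.

In *information theory*, mutual information is concave in the signal-to-noise ratios of Gaussian channels. Kireeva and Mourrat [12] discuss this fact, and show that concavity in the sampling rates can fail for other channels. Concavity in the signal-to-noise ratios does not directly settle our question, because a sampled site is measured either fully or not at all.

## 3. PROBLEM DESCRIPTION

Let $\mathcal V$ have $m$ elements. A *reward* is a function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $S+i$ for $S\cup\{i\}$, and $f(i\mid S)=f(S+i)-f(S)$. There are $n$ agents, each with budget $k$. Both numbers are given in unary, and $N=nk$.

**Agent Strategies:** A strategy is a vector $\pi\ge0$ with $\sum_i\pi_i\le1$. The remaining probability is that of an empty draw. Let $R_t$ be the set obtained from $t$ independent draws, and define

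$$\phi(\pi)=\mathbb E f(R_N),\qquad \phi^*=\max_\pi\phi(\pi).$$

When $k=1$, every randomized program run independently by identical agents defines such a strategy.

**Reward Classes:** For a collection $\Gamma$ of rewards, $\langle\Gamma\rangle$ consists of the nonnegative rational combinations of copies of its members. Each copy is placed on an arbitrary tuple of distinct elements. For example, the functions $\min(1,|S|)$ generate weighted coverage. An explicit instance lists the copies and their weights.

**Negative Type:** The *redundancy matrix* of $f$ at $S$ is

$$M_S(i,j)=f(S+i)+f(S+j)-f(S+i+j)-f(S).$$

Its diagonal entries are the marginals $f(i\mid S)$. The function is submodular when all off-diagonal entries are nonnegative, and supermodular when all are nonpositive. We say that $f$ has *negative type* if every $M_S$ is positive semidefinite. This implies monotonicity, and it passes from $\Gamma$ to $\langle\Gamma\rangle$.

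Let $F_f$ be the multilinear extension of $f$, and let $y(z)=1-e^{-z}$. The *Poisson extension* is $G_f(x)=F_f(y(x_1),\dots,y(x_m))$ for $x\ge0$. If $R$ contains each $i$ independently with probability $y(x_i)$, then differentiation gives, as in [7],

$$\partial_iG_f(x)=\mathbb E f(i\mid R),\qquad \nabla^2G_f(x)=-\mathbb E M_R. \tag{1}$$

## 4. ALGORITHMS

We first analyze gradient ascent, and then identify a new family of rewards to which it applies.

### 4.1 Adapting the sampling probabilities

We run projected stochastic gradient ascent on $\phi$ and average the iterates. This is a variant of ADAPTIVE-SAMPLING. The version in [14] treats the events $i\in R_N$ as independent, whereas we use the exact expectation.

**THEOREM 1.** *Let $f$ have negative type and be given by a value oracle. In time polynomial in $m$, $N$ and $1/\varepsilon$, gradient ascent returns $\hat\pi$ with $\mathbb E\phi(\hat\pi)\ge(1-\varepsilon)\phi^*$. The team has the same guarantee if each draw uses a fresh run with private randomness. For explicit instances over a fixed finite, rational-valued $\Gamma$, the algorithm can be made deterministic.*

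**Proof of Theorem 1.** We obtain $\phi$ by inserting the same distribution into all $N$ arguments of a symmetric multilinear form. Hence, as in [6],

$$\partial_i\phi=N\,\mathbb E f(i\mid R_{N-1}),\qquad \nabla^2\phi=-N(N-1)\,\mathbb E M_{R_{N-2}},$$

where the Hessian is zero if $N=1$. So $\phi$ is concave.

By (1), $G_f$ is concave too. At $x=t\mathbf 1$ with $t=\ln(2m)$, we have $R=\mathcal V$ with probability at least $1/2$. Therefore

$$\tfrac12f(\mathcal V)\le G_f(t\mathbf 1)\le t\sum_i f(\{i\})\le tm\,\phi^*.$$

One sample of $R_{N-1}$ gives an unbiased estimate of $\nabla\phi$ with norm at most $D=N\sqrt m\,f(\mathcal V)$. The strategy space has diameter at most $\sqrt2$. By the standard bound for stochastic gradient methods [16], the average of $T$ iterates has expected error $O(D/\sqrt T)$. Thus $T=O(N^2m^3\log^2(2m)/\varepsilon^2)$ suffices.

With fresh runs, the $N$ draws are independent with distribution $\mathbb E\hat\pi$, and concavity gives $\phi(\mathbb E\hat\pi)\ge\mathbb E\phi(\hat\pi)$. In an explicit instance each term involves a bounded number of elements, so inclusion–exclusion computes $\phi$ and its gradient exactly. □

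### 4.2 Rewards from log-concave polynomials

**THEOREM 2.** *Let $p$ be a multi-affine polynomial with nonnegative coefficients and $p(0)=1$. If $\log p$ is concave on the nonnegative orthant, then $f(S)=\log p(\mathbf 1_S)$ has negative type.*

**Proof of Theorem 2.** Fix $S$. The rows of $M_S$ indexed by $S$ vanish, so we consider $i,j\notin S$. Evaluate $b_i=\partial_ip/p$ and $c_{ij}=\partial_i\partial_jp/p$ at $\mathbf 1_S$. Then $b_i\ge0$ and $c_{ii}=0$.

The matrix $(b_ib_j-c_{ij})$ is a principal submatrix of $-\nabla^2\log p$, so it is positive semidefinite. The same holds for its rescaling

$$A_{ij}=\frac{b_ib_j-c_{ij}}{(1+b_i)(1+b_j)}.$$

Put $t_i=b_i/(1+b_i)$. Since $A_{ii}=t_i^2<1$, every entry of $A$ has absolute value below $1$. For $i\ne j$, multi-affinity gives

$$M_S(i,j)=\log\frac{(1+b_i)(1+b_j)}{1+b_i+b_j+c_{ij}}=-\log(1-A_{ij}).$$

On the diagonal,

$$M_S(i,i)=-\log(1-t_i)=-\log(1-A_{ii})+\log(1+t_i).$$

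Writing $A^{\circ\ell}$ for the entrywise power, we obtain

$$M_S=\operatorname{diag}\big(\log(1+t_i)\big)+\sum_{\ell\ge1}\frac{A^{\circ\ell}}{\ell}.$$

The diagonal term is nonnegative, and each $A^{\circ\ell}$ is positive semidefinite by the Schur product theorem. □

**COROLLARY 1.** *For every covariance matrix $K$ and noise variance $\sigma^2>0$, the information gain $f(S)=\frac12\log\det(I+\sigma^{-2}K_S)$ has negative type.*

**Proof of Corollary 1.** Write $\sigma^{-2}K$ as the Gram matrix of vectors $u_i$, and let $p(z)=\det(I+\sum_i z_iu_iu_i^\top)$. This polynomial is multi-affine, and its coefficients are the principal minors of $\sigma^{-2}K$. It is log-concave because $\log\det$ is concave. Finally, $\log p(\mathbf 1_S)=2f(S)$. □

Theorem 2 also applies to the logarithm of the number of independent subsets of $S$ in a matroid, since the generating polynomial of the independent sets is log-concave [2, 4].

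### 4.3 Choosing whole sets

When $k>1$, an agent could correlate its own choices. For a large team with diminishing returns, this helps little.

**THEOREM 3.** *Let $f$ be a monotone submodular reward. Let $S_1,\dots,S_n$ be independent samples from any distribution $\mu$ on sets of size at most $k$. Then*

$$\phi^*\ge\Big(1-\frac1{\sqrt{2\pi n}}\Big)\,\mathbb E f(S_1\cup\dots\cup S_n).$$

**Proof of Theorem 3.** The expected value $a_t$ of the union of $t$ samples is nondecreasing and concave in $t$, with $a_0=0$. For $T\sim\mathrm{Poisson}(n)$,

$$\mathbb E a_T\ge a_n\frac{\mathbb E\min(T,n)}n=a_n\Big(1-\frac{n^ne^{-n}}{n!}\Big)\ge a_n\Big(1-\frac1{\sqrt{2\pi n}}\Big).$$

Among $T$ samples, each set $A$ occurs independently with probability $p_A=y(n\mu(A))$. For a submodular $g$, keeping each element of $A$ independently with probability $p$ gives expected value at least $(1-p)g(\emptyset)+pg(A)$ [11, Lemma 2.2]. So, one set at a time, we may replace the coin for $A$ by independent coins for its elements without lowering the expectation.

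Afterwards, each element $i$ appears independently with probability $y(n\Pr[i\in S_1])$. This is the law of $\mathrm{Poisson}(N)$ draws from $\pi_i=\Pr[i\in S_1]/k$. Since $\mathbb E f(R_t)$ is concave in $t$, exactly $N$ draws do at least as well. □

## 5. LOWER BOUNDS

We now show that every violation of negative type leads to a hard problem.

**THEOREM 4.** *Let $\Gamma$ be a collection of rational-valued rewards, one of which does not have negative type. Consider the problem of finding $\pi$ with $\phi(\pi)\ge(1-\varepsilon)\phi^*$, given an explicit $f\in\langle\Gamma\rangle$ and $n$, with $k=1$.*

*(a) If some member of $\Gamma$ is not supermodular, the problem is NP-hard for some fixed $\varepsilon>0$.*

*(b) In every case, it cannot be solved in time polynomial in the input and $1/\varepsilon$ unless P = NP.*

If all members of $\Gamma$ are submodular, part (a) applies automatically, because modular rewards have negative type. The reductions need only an estimate of $\phi^*$, which can be obtained by simulating a team. They therefore also rule out efficient randomized agents unless NP ⊆ BPP.

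The proof uses at most two members of $\Gamma$. We may thus assume that $\Gamma$ is finite, that its members have at most $r$ elements, and that their values lie in $[0,1]$. Constants hidden in $O(\cdot)$ depend only on $\Gamma$.

### 5.1 From continuous programs to teams

A *minor* of $g\in\Gamma$ is a function $h(T)=g(A\cup T)$ on the subsets of a set $I$ disjoint from $A$. Positions in $A$ are *contracted*, and positions outside $A\cup I$ are *deleted*. We allow $h(\emptyset)>0$.

A *program* has variables $x_v\ge0$, costs $c_v>0$, and an objective

$$\Psi(x)=\sum_t w_t\,G_{h_t}(x_{(t)}).$$

Here $w_t>0$ is rational, $h_t$ is a minor, and $x_{(t)}$ is a tuple of distinct variables. Put $W=\sum_tw_t$ and

$$\operatorname{val}(B)=\max\{\Psi(x):c\cdot x\le B\}.$$

Some member of $\Gamma$ is nonzero, so some one-element minor has a positive marginal. Up to an additive constant, a program may therefore contain any positive rational multiple of $y(x_v)$.

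**LEMMA 1.** *Take a program with integer costs, an integer $B\ge1$, and a positive multiple $n$ of $B$. In time polynomial in $n$, the costs and the size of the program, we can construct $f\in\langle\Gamma\rangle$ such that, for $n$ agents with $k=1$,*

$$\phi^*=\operatorname{val}(B)+rW+O(W/\sqrt n).$$

*Hence a $(1-\varepsilon)$-optimal strategy determines $\operatorname{val}(B)$ within $O((\varepsilon+n^{-1/2})W)$.*

**Proof of Lemma 1.** Give each variable $v$ a class of $c_vn/B$ elements. Add $r$ singleton classes $o_1,\dots,o_r$, and $r$ classes $Z_1,\dots,Z_r$ of size $n^2$.

Consider a term that uses a minor of $g$. Assign its free positions to the classes of its variables, each contracted position $\ell$ to $o_\ell$, and each deleted position $\ell$ to $Z_\ell$. Add to $f$ the average of $g$ over all ways to pick one element from each assigned class, with weight $w_t$.

We also add $r$ *forcing terms*. Choose $g_0\in\Gamma$ and an inclusion-minimal set $T$ with $g_0(T)>0$. For each $\ell$, assign the positions in $T$ to distinct singleton classes that include $o_\ell$, and the other positions to distinct $Z$ classes. Add the corresponding average of $g_0$ with weight $W/g_0(T)$. The total weight remains $O(W)$.

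Each copy is a linear combination, with bounded coefficients, of indicators that some subset of its elements is missed. A subset of mass $p$ is missed with probability $(1-p)^n$, and $|(1-p)^n-e^{-np}|\le1/n$. So, with total error $O(W/n)$, we may assume that each element $e$ appears independently with probability $y(n\pi_e)$. Each averaged copy of $g$ then has value $F_g(\bar y)$, where $\bar y$ lists the class means of these probabilities. Note that $F_g$ is 1-Lipschitz in each coordinate.

For the upper bound, fix $\pi$ and define $x_v$ by $y(x_v)=\bar y_v$. By Jensen's inequality, $x_v$ is at most the class mean of $n\pi_e$, so $c\cdot x\le B$. Each $Z$ class has $\bar y\le1/n$. Up to $O(W/n)$, the main terms contribute at most

$$\Psi(x)+W\sum_\ell(1-\bar y_{o_\ell}),$$

and the forcing terms contribute at most $W\sum_\ell\bar y_{o_\ell}$. The sum is at most $\operatorname{val}(B)+rW$.

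For the lower bound, take an optimal $x$. Give each element of class $v$ probability $(1-n^{-1/2})x_v/n$, and give each $o_\ell$ probability $1/(r\sqrt n)$. These probabilities sum to at most one. We have $|\bar y_v-y(x_v)|\le n^{-1/2}$ and $1-\bar y_{o_\ell}\le r/\sqrt n$, which gives the bound. □

### 5.2 A variable with two best values

A minor is *critical* if it does not have negative type and has the fewest elements among such minors. A minor of a minor is again a minor. So, for a critical minor, $M_\emptyset$ is not positive semidefinite, while all its proper principal submatrices are.

**LEMMA 2.** *Suppose that all members of $\Gamma$ are monotone, and let $h$ be a critical minor on $\{1,\dots,s\}$. There are $c_2,\dots,c_s>0$, $\lambda>0$ and $0\le a<b$ with the following property. If*

$$\psi(z)=\max_{x_2,\dots,x_s\ge0}\Big[G_h(z,x_2,\dots,x_s)-\sum_{j\ge2}c_jx_j\Big],$$

*then $\psi(z)-\lambda z$ attains its maximum over $z\ge0$ at $a$ and at $b$, but nowhere in $(a,b)$.*

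**Proof of Lemma 2.** Monotonicity implies $s\ge2$. For fixed $x_1$, the function $G_h$ is a convex combination of the Poisson extensions of two smaller minors. By (1), it is concave in the remaining variables.

Since $\nabla^2G_h(0)=-M_\emptyset$, continuity gives a strictly positive point $x^\circ$ and a direction $v$ with $v^\top\nabla^2G_h(x^\circ)v>0$. Concavity in the remaining variables forces $v_1\ne0$, so we may take $v_1=1$.

Set $c_j=\partial_jG_h(x^\circ)$ for $j\ge2$. By (1), this is an average of all marginals of $j$, with positive weights. If it were zero, row $j$ of $M_\emptyset$ would vanish and $M_\emptyset$ would be positive semidefinite. Thus $c_j>0$.

The function $\psi$ is bounded, nondecreasing and 1-Lipschitz. Let $z^\circ=x_1^\circ$. By concavity and the choice of the $c_j$, the maximum defining $\psi(z^\circ)$ is attained at $x^\circ$. Using $x^\circ\pm tv$ as candidates, we get for small $t>0$

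$$\psi(z^\circ+t)+\psi(z^\circ-t)>2\psi(z^\circ). \tag{2}$$

So $z^\circ$ does not maximize $\psi(z)-\lambda z$ for any $\lambda$.

Consider the set of $\lambda>0$ with a maximizer in $[0,z^\circ]$, and the set of $\lambda>0$ with a maximizer in $[z^\circ,\infty)$. Both are closed in $(0,\infty)$, and together they cover it. The first contains every $\lambda>1$. The second contains every small $\lambda$, because (2) and monotonicity give $\psi(z^\circ+t)>\psi(z^\circ)$. By connectedness, some $\lambda$ lies in both sets. Let $a$ and $b$ be its maximizers nearest to $z^\circ$ on either side. □

### 5.3 Classes with substitutes

We reduce from maximum cut. There is $\varepsilon_0>0$ such that estimating the maximum cut of a 3-regular graph on $q$ vertices within $\varepsilon_0q$ is NP-hard [1, 3]. Let $E$ be the edge set, and let $\mathrm{cut}$ be the size of a maximum cut.

**Proof of Theorem 4(a).** Some member of $\Gamma$ is not supermodular, so some two-element minor has $M_\emptyset(1,2)>0$. Adding its two orientations gives the term

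$$P(z,z')=p_0+p_1\big(y(z)+y(z')\big)-\gamma\,y(z)y(z'),\qquad\gamma>0.$$

We create a variable $z_u$ for each vertex $u$, and place $P$ on each edge.

*Case 1: some member is not monotone.* Then some one-element minor has a negative marginal. Multiples of $y_u=y(z_u)$ of either sign are therefore available, up to additive constants. Adding $3(\gamma/2-p_1)y_u$ at each vertex gives

$$\Psi=\text{const}+\frac\gamma2\sum_{uu'\in E}(y_u+y_{u'}-2y_uy_{u'}).$$

The sum is the expected size of a random cut. Take unit costs and $B=q\lceil\ln(1/\zeta)\rceil$ for a small constant $\zeta$. The maximum of the sum then lies between $(1-\zeta)\,\mathrm{cut}$ and $\mathrm{cut}$. Since $W=O(q)$, Lemma 1 with small $\varepsilon$ and large $n$ estimates $\mathrm{cut}$ within $\varepsilon_0q$.

*Case 2: all members are monotone.* Take $h,\psi,\lambda,a,b$ from Lemma 2, and let $d(z)$ be the distance from $z$ to $\{a,b\}$. Define

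$$\rho=\frac{y(b)-y(a)}{b-a}>0,\qquad \tau=\frac{P(b,b)-P(a,a)}{2(b-a)}\in[0,2].$$

The edge function $\tilde P(z,z')=P(z,z')-\tau(z+z')$ is 2-Lipschitz in each argument. It takes the same value at $(a,a)$ and $(b,b)$. At $(a,b)$ and $(b,a)$ it is larger by

$$\Delta=\tfrac\gamma2\big(y(b)-y(a)\big)^2>0.$$

To confine the variables to $\{a,b\}$, we use the vertex function

$$U(z)=L_1\big(\psi(z)-\lambda z\big)+L_2\big(y(z)-\rho z\big),$$

which satisfies $U(a)=U(b)$. Let $\eta=\varepsilon_0\Delta/2$. We claim that there are positive integers $L_1,L_2$ with

$$U(z)+6\,d(z)\le U(a)+\eta\qquad\text{for all }z\ge0. \tag{3}$$

The first bracket in $U$ never exceeds its value at $a$. We treat three regions.

1. Outside $[a,b]$, strict concavity puts the second bracket at least $\kappa\,d(z)$ below its value at $a$, for some $\kappa>0$. Choosing $L_2\ge6/\kappa$ gives (3) there.
2. The second bracket is 1-Lipschitz, so (3) also holds wherever $d(z)<\eta/(L_2+6)$.
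3. The remaining points form a compact subset of $(a,b)$. On it, the first bracket is below its maximum by a positive constant. A large $L_1$ gives (3) there.

We complete the program by giving each vertex $u$ private variables $x^u_2,\dots,x^u_s$, and the terms $L_1G_h(z_u,x^u_2,\dots,x^u_s)$ and $L_2\,y(z_u)$. The cost of $x^u_j$ is $L_1c_j$, and the cost of $z_u$ is $L_1\lambda+L_2\rho+3\tau$. Again $W=O(q)$.

Let $\mathcal L$ be the maximum of the objective minus the total cost, with no budget. Optimizing out the private variables gives, up to a fixed multiple of $q$,

$$\mathcal L=\max_z\Big[\sum_uU(z_u)+\sum_{uu'\in E}\tilde P(z_u,z_{u'})\Big].$$

Moving $z_u$ to the nearer of $a$ and $b$ changes its three edge terms by at most $6\,d(z_u)$ in total. By (3), rounding all vertices loses at most $\eta q$. So, for a constant $\beta$,

$$\beta q+\Delta\cdot\mathrm{cut}\ \le\ \mathcal L\ \le\ \beta q+\Delta\cdot\mathrm{cut}+\eta q. \tag{4}$$

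It remains to estimate $\mathcal L$. Since $0\le\Psi\le W$, a maximizer has total cost at most $W$. Round the finitely many cost values up to rationals, by a factor of at most $1+\zeta$. This changes $\mathcal L$ by at most $\zeta W$. After rounding, $\mathcal L$ is within $1$ of

$$\max\{\operatorname{val}(B)-B:\ B\in\mathbb Z,\ 1\le B\le W+1\}.$$

Clear denominators and apply Lemma 1 to each $B$, with $n\ge\zeta^{-2}$. We obtain $\mathcal L$ within $O((\varepsilon+\zeta)q)+1$. For small constants $\varepsilon,\zeta$ and large $q$, inequality (4) then gives $\mathrm{cut}$ within $\varepsilon_0q$. All real constants in this reduction depend only on $\Gamma$ and are needed only to fixed precision. □

### 5.4 Supermodular classes

Without substitutes there is no cut to encode. We use a very small budget instead, which makes the objective nearly quadratic. The Motzkin–Straus theorem [15] states that, in a graph with clique number $\omega$, the maximum of $\sum_{uu'\in E}t_ut_{u'}$ over probability vectors $t$ is $\frac12(1-1/\omega)$.

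**Proof of Theorem 4(b).** By part (a), we may assume that all members of $\Gamma$ are supermodular. They are then monotone, since $g(i\mid S)\ge g(\{i\})\ge0$.

Let $h$ be a critical minor on $s\ge2$ elements, and let $M=M_\emptyset$. Its off-diagonal entries are nonpositive. It is irreducible, because its proper principal submatrices are positive semidefinite. By the Perron–Frobenius theorem, its smallest eigenvalue, which is negative, has a positive eigenvector. So there is a rational $v>0$ for which every coordinate of $Mv$ is negative.

Put $\mu_i=-(Mv)_i/v_i>0$ and $M'=M+\operatorname{diag}(\mu)$. Then $M'v=0$, and

$$z^\top M'z=\sum_{i<j}|M_{ij}|\,v_iv_j\Big(\frac{z_i}{v_i}-\frac{z_j}{v_j}\Big)^2.$$

Hence $M'$ is positive semidefinite, and its kernel is spanned by $v$. Let $c>0$ be the diagonal of $M'$, and scale $v$ so that $c\cdot v=1$. By (1),

$$H(z):=G_h(z)+\sum_i\mu_i\,y(z_i)=H(0)+c\cdot z-\tfrac12z^\top M'z+O(\|z\|^3).$$

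Take a graph with $q$ vertices, where $q$ is large, and set $L=q^4$. Give each vertex $u$ a block of variables $z^u\in\mathbb R^s_{\ge0}$, with costs $c$ and the term $L\,H(z^u)$.

Some $M_{ij}$ is negative. So some two-element minor has Poisson extension $p_0+p_1y+p_2y'+\gamma yy'$, with $\gamma>0$ and $p_1,p_2\in[0,1]$. Place it on $(z^u_1,z^{u'}_1)$ for every edge $uu'$. Cancel the $p_1$ and $p_2$ parts by lowering the weights $L\mu_1$ of the terms $y(z^u_1)$. These weights stay positive because $L\mu_1>q$.

The objective is nondecreasing, so an optimum spends the whole budget $\theta\le1$. Expanding at zero gives

$$\operatorname{val}(\theta)=\Psi(0)+L\theta+\theta^2J+O(L\theta^3),$$

where

$$J=\max\Big\{\gamma\sum_{uu'\in E}z^u_1z^{u'}_1-\frac L2\sum_u(z^u)^\top M'z^u:\ z\ge0,\ \sum_uc\cdot z^u=1\Big\}.$$

Write $z^u=t_uv+\xi^u$ with $t_u=c\cdot z^u$. Then $t$ is a probability vector and $c\cdot\xi^u=0$. It follows that $(z^u)^\top M'z^u\ge\kappa\|\xi^u\|^2$ for a constant $\kappa>0$. Since $\sum_uz^u_1\le1/c_1$, replacing every $z^u$ by $t_uv$ changes the edge term by at most $C\sum_u\|\xi^u\|$, for a constant $C$. The deviations therefore gain at most

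$$\sum_u\Big(C\|\xi^u\|-\tfrac{L\kappa}2\|\xi^u\|^2\Big)=O(q/L).$$

The choice $\xi=0$ is feasible for every $t$, so

$$J=\tfrac12\gamma v_1^2\,(1-1/\omega)+O(q^{-3}).$$

Take $\theta=q^{-7}$. Distinct values of $1/\omega$ differ by at least $q^{-2}$, so an estimate of $\operatorname{val}(\theta)$ within $O(q^{-17})$ determines $\omega$. Here $W=O(q^5)$. After clearing denominators, Lemma 1 gives such an estimate with $\varepsilon=q^{-22}$ and polynomially many agents. A fully polynomial approximation scheme would thus compute the clique number. □

## 6. DEMONSTRATIONS

We apply the classification to three families related to the tasks studied in [14].

### 6.1 Foraging at pairs of sites

Suppose that either site of a pair is worth $1$ alone, and that both together are worth a fixed rational $t\ge0$. This reward is submodular exactly when $t\le2$. Its matrix $M_\emptyset$ has eigenvalues $t-1$ and $3-t$, and the marginal value of the second site is $t-1$. For weighted sums of such pairs, Theorems 1 and 4 give:

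| Range | Finding the optimal strategy |
|---|---|
| $0\le t<1$ | NP-hard within some constant |
| $1\le t\le3$ | Fully polynomial approximation scheme |
| $t>3$ | No such scheme unless P = NP |

So moderate complementarity is tractable. The case $t=0$ equals $\log_2\det K_S$ for the $2\times2$ kernel with diagonal entries $2$ and off-diagonal entries $\sqrt3$. Sums of nonmonotone log-determinants, the kind of reward used for the bees in [14], are therefore hard.

### 6.2 Environmental monitoring

Corollary 1 does not follow from the earlier results on matroid rank sums. Consider four noisy readings with the positive definite covariance

$$\begin{pmatrix}1&1/4&1/2&1/2\\1/4&1&1/2&1/2\\1/2&1/2&1&0\\1/2&1/2&0&1\end{pmatrix}.$$

This is a known Gaussian violation of Ingleton's inequality [17], and it has the form $K+\sigma^2I$ for small $\sigma$. Off-diagonal redundancies are conditional mutual informations, so

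$$M_\emptyset(1,2)>0,\qquad M_{\{3\}}(1,2)=M_{\{4\}}(1,2)=M_\emptyset(3,4)=0.$$

In a matroid rank sum, the inequality makes $1$ and $2$ parallel in some summand. The first two equalities make $3$ and $4$ parallel to them in that summand, which contradicts the third.

The restriction to one reading per site cannot be dropped.

**COROLLARY 2.** *Consider weighted sums of information gains about Gaussian fields, observed through linear readings with independent Gaussian noise. If each site takes at most one reading of each field, Theorem 1 applies. If a site may take two readings of a field, the optimal strategy is NP-hard to approximate within some constant.*

**Proof of Corollary 2.** The first claim follows from Corollary 1. For the second, let $(X,Y)$ be a standard Gaussian vector. Sites $1,2,3$ read $X$, $Y$ and $X+Y$ respectively, and site $4$ reads both $X$ and $Y$. As $\sigma\to0$, the information gain divided by $\log(1/\sigma)$ tends to the dimension spanned by the readings. This dimension is

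$$g(S)=\min\Big(2,\sum_{i\in S}w_i\Big),\qquad w=(1,1,1,2),$$

the budget-additive example of [7]. For $v=(1,1,1,-1)$ we have $v^\top M_\emptyset v=-1$. Also $M_\emptyset(1,4)=1$, so $g$ is not supermodular. Theorem 4(a) gives hardness for $\langle\{g\}\rangle$ at some $\varepsilon>0$.

Fix $\sigma$ so that the scaled information gain is within a factor $1\pm\varepsilon/4$ of $g$ on every set. Substituting it for $g$ changes every $\phi(\pi)$ by at most this factor. Hardness therefore persists with $\varepsilon/4$ in place of $\varepsilon$. □

### 6.3 Maximum coverage

Coverage functions have negative type [7]. Together with Corollary 1, this shows that in both monotone applications of [14], every local maximum of the exact expected reward is global. By Theorems 1 and 3, gradient ascent earns at least $(1-\varepsilon)(1-1/\sqrt{2\pi n})$ of what any strategy for identical, independent agents can earn on these tasks.

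## 7. CONCLUSION

For classes of rational-valued rewards closed under weighted sums of copies, and assuming P ≠ NP, the optimal sampling strategy has a fully polynomial approximation scheme exactly when every reward has negative type. Gradient ascent is then such a scheme, and the agents can run it without shared randomness. The tractable rewards include Gaussian information gain with one reading per site.

Two questions remain open. For purely supermodular classes, we exclude fully polynomial schemes but not polynomial time for each fixed $\varepsilon$. For the other hard classes, we have not determined the best approximation ratio.

## REFERENCES

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600, 2018.

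[3] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

[4] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192(3):821–891, 2020.

[5] S. Collet and A. Korman. Intense competition can drive selfish explorers to optimize coverage. In *SPAA*, 2018.

[6] S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. In *EC*, 2011.

[7] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[8] S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*, 2011.

[9] S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. In *ICML*, 2022.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013. (For the Schur product and Perron–Frobenius theorems.)

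[11] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[12] A. Kireeva and J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.

[13] C.-W. Ko, J. Lee, and M. Queyranne. An exact algorithm for maximum entropy sampling. *Operations Research*, 43(4):684–691, 1995.

[14] G. Malkomes, K. Lu, B. Hoffman, R. Garnett, B. Moseley, and R. Mann. Cooperative set function optimization without communication or coordination. In *AAMAS*, pages 1109–1118, 2017.

[15] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[16] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

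[17] S. Shadbakht and B. Hassibi. On the entropy region of Gaussian random variables. arXiv preprint, 2011.

[18] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.
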